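\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{kor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{bsp}[theo]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\cl}{\operatorname{cl}}

\title{Level mappings, cumulativity, and a paradox\\ beyond the Liar and Yablo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level mappings provide sufficient conditions for a normal logic program to
have a stable model, and for its stable models to stay the same when
consequences are added as facts, a property known as cumulativity. We ask
whether such conditions can also be necessary. We consider countable
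propositional programs, and require each property of all programs over a
given dependency graph in which every edge has one sign. Cumulativity for
arbitrary sets of added consequences turns out to be equivalent to a level
mapping condition, namely order-consistency. For the existence of stable
models, and for cumulativity with a single added consequence, the
corresponding classes of graphs lie outside the $\sigma$-algebra generated by
the analytic sets. Hence neither class is a countable Boolean combination of
conditions which forbid a minor or ask for a level mapping of stratification
type. The proof rests on a new paradox: a countable acyclic digraph without a
kernel, in which no ray is dominated by more than one vertex. It refutes a
conjecture of Walicki on kernels, and the propositional form of the
conjecture of Beringer and Schindler that every paradoxical reference graph
contains the pattern of the Liar or of Yablo's paradox.
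\end{abstract}

\tableofcontents

\section{Introduction}

The stable model semantics \cite{GL88} has two well-known irregularities. A
program may have no stable model, as the Liar clause $p\gets\lnot p$ shows.
And an atom which holds in all stable models cannot always be used as a
lemma, since adding it as a fact may create new stable models. In the terms
of Kraus, Lehmann, and Magidor \cite{KLM90}, the semantics is not
\emph{cumulative} \cite{Dix95}. For finite propositional programs, both
phenomena have the same cause, a cycle with an odd number of negations in the
dependency graph. In particular, every program over a finite graph has a
stable model exactly when the graph has no such cycle \cite{PY97}.

With function symbols, ground programs are infinite, and inconsistency no
longer needs a cycle. Yablo's paradox \cite{Yab93}, in which each of
infinitely many sentences denies all later ones, is the standard example. The
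usual remedy is a \emph{level mapping}, an assignment of ordinals to atoms
which must decrease along certain dependencies. Fages \cite{Fag94} proved
that one such condition, \emph{order-consistency}, guarantees a stable model,
and Turner \cite{Tur01} proved that it guarantees cumulativity. Hitzler and
Wendt \cite{HW05} characterized the major semantics uniformly by level
mappings and called for a meta-theory of this method. They took the results
of Fages, Dix, and Turner as evidence for a close connection between level
mappings and the properties studied in \cite{KLM90}.

We determine how close this connection is for the stable model semantics. Let
$G$ be a countable dependency graph with one sign on each edge. Call $G$
\emph{consistent} if every program over $G$ has a stable model. Call it
\emph{cumulative} if adding one consequence to a program over $G$ never
changes the stable models, and \emph{strongly cumulative} if the same holds
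for arbitrary sets of consequences. Our results are the following.
\begin{enumerate}
\item $G$ is strongly cumulative if and only if it is order-consistent
(Theorem \ref{theo:strong}).
\item There is an inconsistent graph which is acyclic, has negative edges
only, and does not contain Yablo's pattern (Corollary \ref{kor:paradox}).
\item Neither the consistent nor the cumulative graphs can be described by a
countable Boolean combination of forbidden minors and level mapping
conditions of stratification type, that is, conditions whose inequalities are
prescribed by the graph (Theorem \ref{theo:main} and Corollary
\ref{kor:nochar}).
\end{enumerate}

The last two results bear on a question which has also been asked outside
logic programming. Rabern, Rabern, and Macauley \cite{RRM13} asked which
reference graphs can carry a paradox. Beringer and Schindler \cite{BS17}
conjectured that the Liar and Yablo's paradox are the only obstructions, and
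Walicki \cite{Wal19} stated a corresponding conjecture for kernels of
digraphs. Our graph refutes the latter conjecture and the propositional form
of the former. Moreover, neither can be repaired by adding countably many
further obstructions.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:strong} treats
strong cumulativity. In Section \ref{sec:paradox} we construct a family of
graphs and a paradox on some of them. In Section \ref{sec:solv} we prove that
the other members of the family carry no paradox at all. Section
\ref{sec:limits} draws the consequences for level mappings. Sections
\ref{sec:related} and \ref{sec:conc} discuss related work and open questions.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $V$ be a countable set of atoms. A \emph{program} is a possibly infinite
set of clauses $A\gets A_1,\dots,A_n,\lnot B_1,\dots,\lnot B_m$ over $V$. For
$L\subseteq V$, we write $P\cup L$ for $P$ together with the facts $A\gets$
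for $A\in L$. For $M\subseteq V$, let $\GL_P(M)$ be the least model of the
program obtained from $P$ by deleting each clause containing some $\lnot B$
with $B\in M$, and then all remaining negative literals. The operator $\GL_P$
is antitonic, and its fixed points are the \emph{stable models} of $P$. An
atom is a \emph{consequence} of $P$ if it lies in all stable models, so every
atom is a consequence if there are none. A set $M$ is a \emph{supported
model} if it consists exactly of the heads of the clauses whose bodies are
true in $M$.

A \emph{graph} is a directed graph on $V$, with loops allowed and without
parallel edges, in which each edge is either positive or negative. A program
is \emph{over} $G$ if for each clause with head $A$ and each body literal $B$
(respectively, $\lnot B$) there is a positive (respectively, negative) edge
$A\to B$. If an atom refers to $B$ with both signs, we can first give
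$\lnot B$ a new name. Walks, paths, and cycles are directed. A walk is
\emph{even} or \emph{odd} according to its number of negative edges, and
walks of length zero are allowed. A \emph{ray} is an infinite path. A vertex
$v$ \emph{dominates} a ray $R$ if there are infinitely many paths from $v$ to
$R$ which are disjoint apart from $v$. A set of atoms is \emph{closed} if no
edge leaves it. A \emph{level mapping} is a function into the ordinals.

\begin{defn}\label{def:props}
A graph $G$ is \emph{consistent} if every program over $G$ has a stable
model. It is \emph{strongly cumulative} if, for every program $P$ over $G$
and every set $L$ of consequences of $P$, the programs $P$ and $P\cup L$ have
the same stable models. It is \emph{cumulative} if this holds for all
one-element sets $L$.
\end{defn}

Every stable model of $P$ which contains $L$ is a stable model of $P\cup L$.
So only the converse inclusion, called cautious monotony, is at issue.

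We use two standard facts. The first is due to Fages \cite{Fag94}; see also
\cite{HW05}. A model $M$ of $P$ is stable if and only if there is a level
mapping $l$ such that each $A\in M$ is the head of a clause whose body is
true in $M$ and whose positive body atoms have levels below $l(A)$. Hence
stable models are supported. The converse holds for programs over a
\emph{tight} graph, that is, a graph without an infinite walk of positive
edges.

The second is the splitting sequence theorem of Lifschitz and Turner
\cite{LT94}. Let $V$ be partitioned into a well-ordered sequence of
\emph{layers} $C_\xi$ such that each $U_\xi=\bigcup_{\eta<\xi}C_\eta$ is
closed in $G$, and let $P$ be over $G$. Let $P_\xi^M$ arise from the clauses
with head in $C_\xi$ by evaluating all literals over $U_\xi$ according to
$M$. Then $M$ is a stable model of $P$ if and only if $M\cap C_\xi$ is a
stable model of $P_\xi^M$ for every $\xi$.

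A \emph{system} on $G$ assigns to each vertex $v$ an arbitrary Boolean
function $f_v$ of the values of its successors; signs play no role here. A
\emph{solution} is a truth assignment in which each $v$ has the value given
by $f_v$. Following \cite{RRM13}, we call $G$ \emph{dangerous} if some system
on $G$ has no solution. The supported models of a program over $G$ are the
solutions of a system on $G$. So a tight graph which is not dangerous is
consistent.

A \emph{kernel} of a digraph is a set $K$ of vertices such that $v\in K$ if
and only if no successor of $v$ is in $K$. A digraph is \emph{kernel-perfect}
if all its induced subgraphs have kernels.

\begin{bsp}\label{bsp:kernel}
Let all edges of $G$ be negative, and let $W\subseteq V$. Let $P_W$ consist
of the clauses $A\gets\lnot B$ for all edges $A\to B$ with $A,B\in W$. An
atom of $W$ is true in a stable model of $P_W$ exactly when one of its
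successors in $W$ is false. The stable models are thus the complements in $W$
of the kernels of the subgraph induced by $W$. The \emph{Yablo graph}, with
an edge $m\to n$ for all natural numbers $m<n$, has no kernel.
\end{bsp}

Finally, $\Nat^*$ is the set of finite sequences of natural numbers, which we
call \emph{nodes}. The \emph{children} of a node $t$ are the nodes $tm$ with
$m\in\Nat$. The space $2^\Nat$ carries the product topology, and $\cl X$ is
the closure of $X$. For Borel, analytic, and coanalytic sets we refer to
\cite{Kec95}.

\section{Strong Cumulativity}\label{sec:strong}

We begin with the property which level mappings capture exactly. The
condition in question goes back to Sato \cite{Sat90} and Fages \cite{Fag94}.

\begin{defn}
A graph is \emph{order-consistent} if there is a level mapping $l$ on $V$
such that $l(A)>l(B)$ whenever there are both an even and an odd walk from
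$A$ to $B$.
\end{defn}

\begin{theo}\label{theo:strong}
A countable graph with one sign on each edge is strongly cumulative if and
only if it is order-consistent.
\end{theo}

For a single added consequence, sufficiency is Turner's theorem \cite{Tur01},
and we follow his method of splitting the program into signed layers. The new
part is necessity. We prepare each direction by a lemma. A program is
\emph{signed} if its atoms can be divided into two classes such that, in
every clause, the positive body atoms are in the class of the head and the
negated ones are in the other class.

\begin{lemma}\label{lem:signed}
A signed program $Q$ has a stable model. If $L$ is a set of consequences of
$Q$, then every stable model of $Q\cup L$ is a stable model of $Q$.
\end{lemma}

\begin{proof}
Let $V_0$ and $V_1$ be the two classes, $\Gamma=\GL_Q$, and
$\Gamma_L=\GL_{Q\cup L}$. Let $I$ be the least fixed point of $\Gamma^2$ and
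$J=\Gamma(I)$. Then $\Gamma(J)=I$ and $I\subseteq J$. The set
$\Gamma(X)\cap V_i$ depends only on $X\cap V_{1-i}$. Hence
$(I\cap V_0)\cup(J\cap V_1)$ and $(J\cap V_0)\cup(I\cap V_1)$ are stable
models. Their intersection is $I$, so $L\subseteq I$.

Note that $\Gamma_L(X)=\Gamma(X)$ whenever $L\subseteq\Gamma(X)$. Let
$M=\Gamma_L(M)$, so that $\Gamma(M)\subseteq M$. Suppose that
$X\subseteq I\cap\Gamma(M)$. Then $L\subseteq J\subseteq\Gamma(X)$ and
$X\subseteq M$, hence $M=\Gamma_L(M)\subseteq\Gamma_L(X)=\Gamma(X)$. It
follows that $\Gamma^2(X)\subseteq I\cap\Gamma(M)$. By transfinite induction
on the iterates of $\Gamma^2$ we obtain $I\subseteq\Gamma(M)$. So
$L\subseteq\Gamma(M)$, and $\Gamma(M)=\Gamma_L(M)=M$.
\end{proof}

A \emph{diamond} on a ray $R$ consists of a segment of $R$ from a vertex $p$
to a later vertex $q$, and a path from $p$ to $q$ of the opposite parity
which meets $R$ only in $p$ and $q$. These two paths are its \emph{sides}.

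\begin{lemma}\label{lem:diamonds}
If $G$ has no odd closed walk and is not order-consistent, then some ray has
infinitely many pairwise disjoint diamonds.
\end{lemma}

\begin{proof}
There are vertices $v_0,v_1,\dots$ with both an even and an odd walk from
each $v_i$ to $v_{i+1}$. There is no walk from $v_j$ to $v_i$ for $j>i$,
since it would yield an odd closed walk. Let $I_i$ be the set of all vertices
on walks from $v_i$ to $v_{i+1}$. Then $I_i\cap I_j=\emptyset$ for
$j\geq i+2$.

Concatenating paths from $v_i$ to $v_{i+1}$ gives a walk which visits each
vertex finitely often. Start at $v_0$, and always move on to the vertex which
follows the last occurrence of the current one. This yields a ray $R$. Only
closed subwalks are skipped, so for each $i$ there is a vertex $u_i$ on $R$
with walks to and from $v_i$. For $r$ on $R$, let $\pi(r)$ be the parity of
the initial segment of $R$ which ends in $r$.

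Choose a walk from $u_i$ to $u_{i+1}$ whose parity differs from
$\pi(u_i)+\pi(u_{i+1})$ modulo $2$, and cut it at each visit to $R$. One of
the pieces, say from $p$ to $q$, has parity different from $\pi(p)+\pi(q)$.
All closed walks are even. Hence $p$ lies strictly before $q$ on $R$, and the
piece can be shortened to a path of the same parity. This gives a diamond
inside $I_i$, and the diamonds for even $i$ are pairwise disjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:strong}]
We show (1) that order-consistency is sufficient, and (2) that it is
necessary.

(1) Let $l$ witness order-consistency. We define layers by recursion. If
$U_\xi\neq V$, choose $A\notin U_\xi$ of least level, and let $C_\xi$ consist
of the atoms outside $U_\xi$ which can be reached from $A$. By minimality,
none of them is reached by walks of both parities. So all programs $P_\xi^M$
are signed, for every $P$ over $G$.

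Let $L$ be a set of consequences of $P$ and let $M$ be a stable model of
$P\cup L$. We show by induction on $\xi$ that $M\cap C_\xi$ is a stable model
of $P_\xi^M$. Let $N$ be any stable model of $P_\xi^M$. By the induction
hypothesis and Lemma \ref{lem:signed}, the set $(M\cap U_\xi)\cup N$ extends,
layer by layer, to a stable model of $P$. Hence $L\cap C_\xi\subseteq N$. So
$L\cap C_\xi$ is a set of consequences of $P_\xi^M$. Now $M\cap C_\xi$ is a
stable model of $P_\xi^M\cup(L\cap C_\xi)$, and Lemma \ref{lem:signed}
completes the induction step. Thus $M$ is a stable model of $P$.

(2) Assume that $G$ is not order-consistent. The \emph{literal} of an edge
$A\to B$ is $B$ or $\lnot B$, according to its sign, and its \emph{copy
clause} has head $A$ and this literal as its body.

(Case i) If $G$ has an odd closed walk, then it has an odd cycle. The copy
clauses of this cycle form a program $P$ without supported models. All atoms
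are consequences of $P$, but $P\cup V$ has the stable model $V$.

(Case ii) Otherwise take the ray $R$ from Lemma \ref{lem:diamonds}, and group
its diamonds into consecutive triples. Let $p_n$ be the first vertex of the
first diamond in the $n$-th triple. Since there are no parallel edges, one
side of this diamond has an inner vertex. Let $a_n$ be the successor of $p_n$
on that side, let $\lambda_n$ be the literal of the edge $p_n\to a_n$, and
let $\mu_n$ be the literal of the first edge of the other side.

Form a subgraph $H$, starting at $p_0$, from the segments of $R$ between the
diamonds and the following parts of each triple: both sides of the first
diamond, the odd side of the second, and one side of the third, to be chosen
below. Because of the odd sides, $H$ is tight. Each vertex of $H$ other than
the $p_n$ has one outgoing edge in $H$, and we put its copy clause into $P$.
If $\lambda_n=a_n$, we add the clause $p_n\gets\lambda_n,\mu_n$. If
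$\lambda_n=\lnot a_n$, we add the two clauses $p_n\gets\lambda_n$ and
$p_n\gets\mu_n$.

The copy clauses give $\lambda_n$ and $\mu_n$ opposite values. So $p_n$ is
false in the first case and true in the second. These values determine all
others, and $P$ has exactly one stable model. In it, the value of $a_n$ is
determined by the value of $p_{n+1}$ and the parity of the path from $a_n$ to
$p_{n+1}$. We choose the side of the third diamond so that $a_n$ is true.

Then $L=\{a_n\mid n\in\Nat\}$ is a set of consequences of $P$. Once $a_n$ is
a fact, the clauses for $p_n$ just say that $p_n$ has the value of $\mu_n$.
So in $P\cup L$ each atom on the ray in $H$ from $p_0$ which avoids $L$
copies the literal of its outgoing edge. This ray admits two complementary
assignments, and each extends to a supported model. Hence $P\cup L$ has two
stable models.
\end{proof}

\begin{bsp}
Consider the clauses
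\[
x_n\gets a_n,\lnot u_n,\qquad a_n\gets\lnot x_{n+1},\qquad
u_n\gets\lnot x_{n+1}\qquad(n\in\Nat).
\]
The only stable model consists of all $a_n$ and all $u_n$. If finitely many
$a_n$ are added as facts, nothing changes. If all of them are added, then the
set of all $a_n$ and all $x_n$ becomes stable as well.
\end{bsp}

\section{A New Paradox}\label{sec:paradox}

We now turn to consistency, and first describe the construction informally.
Weaken Yablo's sentences by giving each a finite range, so that sentence $m$
denies only the sentences after $m$ and before some position $n_m$. This list
is consistent. In each of its solutions infinitely many sentences are true,
and if $m$ is the first of them, then the second has position at least $n_m$.
Call this position, increased by one, the \emph{output} of the list. The
output exceeds one of the ranges. If each range $n_m$ is itself the output of
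a fresh copy of the whole construction, we obtain an infinite descending
sequence of natural numbers.

A range consists of infinitely many bits, but it affects the rest of its list
only through the truth value of one sentence. This bottleneck keeps Yablo's
pattern out of the graph. Each copy needs just one atom with infinitely many
successors, whose task is to make sure that the output is finite. We will
supply this atom only to the copies in a set $D$.

\begin{defn}\label{def:graph}
Let $D\subseteq\Nat^*$. For each node $t$, the graph $G_D$ has a \emph{block}
of atoms $a^t_{m,j}$, $b^t_{m,j}$, $p^t_{m,j}$ for $m<j$, atoms $\bar y^t_j$,
$s^t_j$, $\bar s^t_j$ for $j\in\Nat$, and an atom $e^t$. We write $y^t_m$ for
$a^t_{m,m+1}$. All edges are negative, and they are as follows.
\[
\begin{array}{lcl@{\qquad\qquad}lcl}
a^t_{m,j}&\to&\bar s^{\,tm}_j,\ b^t_{m,j} &
p^t_{m,j}&\to&y^t_m,\ y^t_j\\[2pt]
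b^t_{m,j}&\to&\bar y^t_j,\ a^t_{m,j+1} &
s^t_j&\to&p^t_{i,k}\quad(i<k<j)\\[2pt]
\bar y^t_j&\to&y^t_j &
\bar s^t_j&\to&s^t_j
\end{array}
\]
If $t\in D$, there are also edges $s^t_j\to e^t$ for all $j$, and
$e^t\to p^t_{i,k}$ for all $i<k$.
\end{defn}

\begin{lemma}\label{lem:shape}
$G_D$ is acyclic, and each of its rays is dominated by at most one vertex.
\end{lemma}

\begin{proof}
An edge which leaves the block of $t$ enters the block of a child. Within a
block, a walk meets atoms of the kinds $\bar s$, $s$, $e$, $p$ in this order,
if at all. After that it stays among the kinds $a$, $b$, $\bar y$, where the
indices of successive atoms $a^t_{m,j}$ increase lexicographically. So there
is no cycle.

Only the atoms $e^t$ can have infinitely many successors. Suppose that $e^t$
dominates a ray $R$. Then $R$ meets the block of $t$ or of an extension of
$t$. Every path from $e^t$ to the block of $tm$, or of an extension of $tm$,
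passes through $y^t_m$, and no edge leaves the union of these blocks. So $R$
cannot enter this union for any $m$. Hence $R$ eventually stays in the block
of $t$, and this determines $t$.
\end{proof}

\begin{defn}
A \emph{$D$-tree} with root $r$ is a set $S$ of nodes extending $r$, with
$r\in S$, such that the following hold.
\begin{enumerate}
\item[(Ti)] The parent of each node in $S$ other than $r$ is in $S$, and each
node in $S$ has infinitely many children in $S$.
\item[(Tii)] Each infinite branch of $S$ contains infinitely many nodes of
$D$.
\end{enumerate}
\end{defn}

\begin{theo}\label{theo:paradox}
If there is a $D$-tree, then $P_W$ has no stable model for some set $W$ of
atoms of $G_D$. For $D=\Nat^*$ we can take $W$ to be the set of all atoms.
\end{theo}

\begin{proof}
Let $S$ be a $D$-tree, with $S=\Nat^*$ if $D=\Nat^*$, and put
$N_t=\{m\mid tm\in S\}$. Let $W$ consist of the following atoms for $t\in S$:
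all $s^t_j$, $\bar s^t_j$, and $e^t$; all $a^t_{m,j}$, $b^t_{m,j}$, and
$\bar y^t_m$ with $m\in N_t$; and all $p^t_{i,k}$ with $i,k\in N_t$.

Assume that $M$ is a stable model of $P_W$. For $t\in S$ let
$Y_t=\{m\mid y^t_m\in M\}$, which is a subset of $N_t$. An atom
$p^t_{i,k}\in W$ is false exactly when $i,k\in Y_t$. So for $t\in D$, the
atom $e^t$ is true exactly when $|Y_t|\geq 2$. It follows that $s^t_j$ is
true exactly when $j\geq n(t)$, where
\[
n(t)=\begin{cases}
1+\text{the second element of }Y_t&\text{if }|Y_t|\geq 2,\\
0&\text{if }|Y_t|\leq 1\text{ and }t\in D,\\
\infty&\text{if }|Y_t|\leq 1\text{ and }t\notin D.
\end{cases}
\]
For $m\in N_t$ and $j>m$, the remaining clauses give
\begin{equation}\label{eq:range}
a^t_{m,j}\in M\iff j\geq n(tm)\ \text{ or }\
\bigl(j\notin Y_t\text{ and }a^t_{m,j+1}\in M\bigr).
\end{equation}
We draw two conclusions.

(1) If $m,j\in Y_t$ and $m<j$, then $j\geq n(tm)$. Indeed, starting from
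$a^t_{m,m+1}\in M$ and applying (\ref{eq:range}) repeatedly, we find that no
number strictly between $m$ and $n(tm)$ is in $Y_t$.

(2) If $n(tm)$ is finite for all $m\in N_t$, then $Y_t$ is infinite.
Otherwise choose $m\in N_t$ above all elements of $Y_t$. By (\ref{eq:range})
we have $a^t_{m,j}\in M$ for all large $j$, and then for all $j>m$ by
downward induction. So $m\in Y_t$, a contradiction.

If $n(t)=\infty$, then $t\notin D$, and by (2) some child $tm\in S$ has
$n(tm)=\infty$. Repeating this step gives a branch which violates (Tii). So
all $n(t)$ are finite, and by (2) all $Y_t$ are infinite. If $m<j$ are the
first two elements of $Y_t$, then (1) yields $n(t)=j+1>n(tm)$. Thus every
node in $S$ has a child in $S$ with a smaller value of $n$, which is
impossible.
\end{proof}

\begin{kor}\label{kor:paradox}
There is a countable acyclic digraph which has no kernel, and in which each
ray is dominated by at most one vertex. It is dangerous, and it is
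inconsistent when all its edges are taken to be negative.
\end{kor}

\begin{proof}
Take $D=\Nat^*$ in Lemma \ref{lem:shape} and Theorem \ref{theo:paradox}, and
use Example \ref{bsp:kernel}.
\end{proof}

A subdivision of the Yablo graph has a ray which is dominated by infinitely
many vertices. This remains true if each vertex is replaced by a finite set
within which every incoming edge leads on to every outgoing edge, because
some member of each set then starts infinitely many of the connecting paths.
So our digraph contains Yablo's pattern in neither of these senses.

\section{Solvability}\label{sec:solv}

Theorem \ref{theo:paradox} has a converse, which holds for arbitrary Boolean
functions.

\begin{theo}\label{theo:solv}
If $G_D$ is dangerous, then there is a $D$-tree.
\end{theo}

We have to recover the mechanism of Section \ref{sec:paradox} from an
arbitrary system without a solution. Fix such a system on $G_D$.

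A \emph{pattern} for a node $t$ is a sequence $z\in 2^\Nat$, read as the
values of the atoms $y^t_m$. Through the equations of the system, it
determines the values of all atoms of the kinds $\bar y$, $p$, $e$, $s$,
$\bar s$ in the block of $t$. We call the resulting sequence of values of the
$\bar s^t_j$ the \emph{signal} $\sig_t(z)$. If $t\notin D$, then each of
these values depends on finitely many entries of $z$, so $\sig_t$ is
continuous.

Let $\sigma\in2^\Nat$ be read as a signal of the child $tm$. After
eliminating the atoms $b^t_{m,j}$ and $\bar y^t_j$, the equations for the
values $a_j$ of the atoms $a^t_{m,j}$ take the form
\begin{equation}\label{eq:comb}
a_j=g_j\bigl(\sigma_j,h_j(z_j,a_{j+1})\bigr)\qquad(j>m),
\end{equation}
with binary Boolean functions $g_j$ and $h_j$ which depend on $t$ and $m$. We
say that $\sigma$ \emph{fits $z$ at $m$} if (\ref{eq:comb}) has a solution
with $a_{m+1}=z_m$. This involves only the $z_j$ with $j\geq m$, so it also
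makes sense for a \emph{$k$-tail} $(z_j)_{j\geq k}$ with $k\leq m$. A
solution of the whole system amounts to a family of patterns $z^t$ such that
$\sig_{tm}(z^{tm})$ fits $z^t$ at $m$, for all $t$ and $m$.

Let $E(tm)$ be the set of all $\sigma$ for which none of the functions
$g_j(\sigma_j,\cdot)$ with $j>m$ is constant. These signals play the role of
an infinite range.

\begin{lemma}\label{lem:fit}
The following hold for each node $t$.
\begin{enumerate}
\item[(a)] The set of pairs $(\sigma,z)$ such that $\sigma$ fits $z$ at $m$
is closed. Given $\sigma$ and $(z_j)_{j>m}$, we can choose $z_m$ so that
$\sigma$ fits $z$ at $m$.
\item[(b)] Given sequences $\sigma^m$ for all $m\geq k$, there is a $k$-tail
which is fitted by $\sigma^m$ at each $m\geq k$.
\item[(c)] Let $\sigma$ fit $z$ at $m$. Then all sequences in some
neighbourhood of $\sigma$ fit $z$ at $m$, or else $\sigma\in E(tm)$ and all
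members of $E(tm)$ fit $z$ at $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The triples $(\sigma,z,a)$ which satisfy (\ref{eq:comb}) and
$a_{m+1}=z_m$ form a compact set, so its projection is closed. Finitely many
of the equations (\ref{eq:comb}) can be satisfied by downward recursion on
$j$. By compactness, so can all of them.

(b) By (a), finitely many of the requirements can be met by downward
recursion on $m$, and each defines a closed set.

(c) Suppose that $g_j(\sigma_j,\cdot)$ or $h_j(z_j,\cdot)$ is constant for
some $j>m$. Then the equations with index at most $j$ determine $a_{m+1}$.
For every $\sigma'$ which agrees with $\sigma$ up to position $j$, they
determine the same value, so $\sigma'$ fits by (a). Otherwise
$\sigma\in E(tm)$ and all $h_j(z_j,\cdot)$ are bijections. Then, for any
$\sigma'\in E(tm)$, each equation makes $a_j$ a bijective function of
$a_{j+1}$. So either value of $a_{m+1}$ extends to a solution.
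\end{proof}

We next measure how far a pattern can be continued into the tree. For each
ordinal $\gamma$, define sets $Z_\gamma(t)$ and
$\Sigma_\gamma(t)=\sig_t(Z_\gamma(t))$ by recursion: $z\in Z_\gamma(t)$ if,
for all $m$ and all $\gamma'<\gamma$, some member of $\Sigma_{\gamma'}(tm)$
fits $z$ at $m$. These sets decrease as $\gamma$ grows, so there is $\gamma$
with $Z_{\gamma+1}(t)=Z_\gamma(t)$ for all $t$. If this set were non-empty
for the empty node, we could choose fitting patterns from the top down and
obtain a solution.

Hence there is a least ordinal $\alpha$ such that $Z_\alpha(t)=\emptyset$ for
some $t$. It is not zero, and by Lemma \ref{lem:fit}(b) it is not a
successor. For each non-empty node $u$, the set
\[
K(u)=\bigcap_{\gamma<\alpha}\cl\Sigma_\gamma(u)
\]
is non-empty by compactness. Call $u$ \emph{stuck} if $K(u)\subseteq E(u)$
and $\Sigma_\gamma(u)\cap E(u)=\emptyset$ for some $\gamma<\alpha$. In this
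case let $\beta(u)$ be the least such $\gamma$, and otherwise let
$\beta(u)=\alpha$. Informally, the range delivered by a stuck node is finite
from stage $\beta(u)$ on, but tends to infinity as the stages approach
$\alpha$. The next lemma is the main step.

\begin{lemma}\label{lem:main}
Let $t$ be a node, let $k\in\Nat$, and let
$\delta=\min\{\beta(tm)\mid m\geq k\}$. Then there is a pattern
$z\in Z_\delta(t)$ which lies in $\cl Z_\gamma(t)$ for all $\gamma<\alpha$.
\end{lemma}

\begin{proof}
For each $m\geq k$ choose $\sigma^m\in K(tm)$, outside $E(tm)$ if possible.
We construct (1) the $k$-tail of $z$ and (2) its first $k$ entries, and then
verify (3) that $z\in Z_\delta(t)$.

(1) Let $F$ be the closed set of all $k$-tails which are fitted by $\sigma^m$
at each $m\geq k$. For $\gamma<\alpha$, let $X_\gamma$ be the set of all
$k$-tails which are fitted at each $m\geq k$ by some member of
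$\Sigma_\gamma(tm)$. Choose $\sigma^{m,n}\in\Sigma_\gamma(tm)$ converging to
$\sigma^m$ as $n\to\infty$. By Lemma \ref{lem:fit}(b), for each $n$ there is
a $k$-tail which is fitted by $\sigma^{m,n}$ at each $m\geq k$. By Lemma
\ref{lem:fit}(a), every accumulation point of these tails lies in
$F\cap\cl X_\gamma$. So the sets $F\cap\cl X_\gamma$ form a decreasing family
of non-empty compact sets. Let $x$ be a point in their intersection.

(2) Fix $\gamma<\alpha$. Choose $x^n\in X_\gamma$ converging to $x$, and
choose $\tau^m\in\Sigma_\gamma(tm)$ for each $m<k$. By Lemma
\ref{lem:fit}(a), we can put $k$ entries in front of $x^n$ so that $\tau^m$
fits the resulting pattern at each $m<k$. This pattern lies in
$Z_{\gamma+1}(t)$. The same prefix $c_\gamma\in 2^k$ is used for infinitely
many $n$. In the limit, the pattern $c_\gamma x$ lies in $\cl Z_\gamma(t)$
and is fitted at each $m<k$ by $\tau^m\in\Sigma_\gamma(tm)$.

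There are finitely many prefixes, so some $c$ equals $c_\gamma$ for cofinally
many $\gamma<\alpha$. Put $z=cx$. For all $\gamma<\alpha$, the pattern $z$
lies in $\cl Z_\gamma(t)$ and is fitted at each $m<k$ by a member of
$\Sigma_\gamma(tm)$.

(3) It remains to find, for $m\geq k$ and $\gamma<\delta$, a member of
$\Sigma_\gamma(tm)$ which fits $z$ at $m$. We apply Lemma \ref{lem:fit}(c) to
$\sigma^m$.

(Case i) If a whole neighbourhood of $\sigma^m$ fits, then we are done,
because $\sigma^m\in\cl\Sigma_\gamma(tm)$.

(Case ii) Otherwise $\sigma^m\in E(tm)$, and all of $E(tm)$ fits. By the
choice of $\sigma^m$ we have $K(tm)\subseteq E(tm)$. Since
$\gamma<\beta(tm)$, the set $\Sigma_\gamma(tm)$ then meets $E(tm)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:solv}]
We establish three facts.

(1) If $Z_\alpha(t)=\emptyset$, then $t$ has infinitely many stuck children.
Otherwise Lemma \ref{lem:main} would apply with $\delta=\alpha$. In
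particular, there is a stuck node.

(2) If $t$ is stuck, then $Z_\alpha(t)=\emptyset$. Indeed, the signal of a
pattern in $Z_\alpha(t)$ would lie in $K(t)\subseteq E(t)$, and also in
$\Sigma_{\beta(t)}(t)$.

(3) If $t$ is stuck and $t\notin D$, then $\beta(tm)<\beta(t)$ for infinitely
many $m$. To see this, let $k$ be arbitrary and take $z$ and $\delta$ from
Lemma \ref{lem:main}. Since $\sig_t$ is continuous, we have
$\sig_t(z)\in K(t)\subseteq E(t)$. We also have
$\sig_t(z)\in\Sigma_\delta(t)$, and therefore $\delta<\beta(t)$. So
$\beta(tm)<\beta(t)$ for some $m\geq k$.

Now start from any stuck node. At a node in $D$, pass to all stuck children.
At a node outside $D$, pass to all children with a smaller value of $\beta$;
these are stuck as well. By (1)--(3), the resulting set satisfies (Ti). It
satisfies (Tii) because $\beta$ cannot decrease forever.
\end{proof}

\begin{bsp}
If $D$ consists of the nodes whose length is a power of two, then $\Nat^*$ is
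a $D$-tree, and $G_D$ is inconsistent. If $D$ consists of the nodes which end
in $0$, then there is no $D$-tree, and every system on $G_D$ has a solution.
\end{bsp}

\section{Consistency and Cumulativity}\label{sec:limits}

We first bring cumulativity into the picture. Let $G_D^+$ arise from $G_D$ by
adding a ray $c_0\to c_1\to\cdots$ of new atoms and an edge from every old
atom to $c_0$. All new edges are negative, and $G_D^+$ is again acyclic.

\begin{theo}\label{theo:equiv}
For every $D\subseteq\Nat^*$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is no $D$-tree.
\item[(b)] $G_D^+$ is not dangerous.
\item[(c)] $G_D^+$ is consistent.
\item[(d)] $G_D^+$ is kernel-perfect.
\item[(e)] $G_D^+$ is cumulative.
\end{enumerate}
If there is a $D$-tree, then cumulativity fails for a program which has a
stable model.
\end{theo}

\begin{proof}
Assume (a), and consider a system on $G_D^+$. The equations for the $c_i$
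have a solution by compactness. Substituting the value of $c_0$ leaves a
system on $G_D$, which has a solution by Theorem \ref{theo:solv}. So (a)
implies (b). Further, (b) implies (c) by tightness, (c) implies (d) by
Example \ref{bsp:kernel}, and (d) implies (a) by Theorem \ref{theo:paradox}.

Assume (b). Let $A$ be a consequence of a program $P$ over $G_D^+$, and
suppose that $M$ is a stable model of $P\cup\{A\}$ but not of $P$. Stable and
supported models coincide here, so no clause of $P$ with head $A$ has a body
which is true in $M$. Let $C$ be the set of atoms other than $A$ which can be
reached from $A$. It is closed, because the graph is acyclic. In the system
given by $P$, replace the functions on $C$ by the constant values taken in
$M$. A solution of the new system is a supported model of $P$ in which $A$ is
false, a contradiction. So (b) implies (e).

Finally, suppose that there is a $D$-tree, and take $P_W$ from Theorem
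\ref{theo:paradox}. Add $\lnot c_0$ to the body of each of its clauses, and
add the clauses $c_i\gets\lnot c_{i+1}$. The resulting program $P$ has no
stable model in which $c_0$ is false, so its only stable model is
$\{c_0,c_2,c_4,\dots\}$. But $P\cup\{c_0\}$ also has the stable model
$\{c_0,c_1,c_3,c_5,\dots\}$.
\end{proof}

We regard the graphs on a fixed countably infinite set $V$ as points of the
compact space $3^{V\times V}$. In any Polish space, let $\mathcal A$ denote
the $\sigma$-algebra generated by the analytic sets. Preimages of sets in
$\mathcal A$ under Borel maps are again in $\mathcal A$.

\begin{theo}\label{theo:main}
None of the following classes of countable graphs belongs to $\mathcal A$:
the consistent, the cumulative, the dangerous, and the kernel-perfect graphs.
This remains so if only acyclic graphs with negative edges are considered.
\end{theo}

Call a set $X\subseteq 2^\Nat$ \emph{representable} if there is a continuous
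map $x\mapsto D(x)$ into $2^{\Nat^*}$ with the following properties. If
$x\in X$, then there is a $D(x)$-tree whose root is the empty node. If
$x\notin X$, then there is no $D(x)$-tree at all.

\begin{lemma}\label{lem:repr}
Every subset of $2^\Nat$ which belongs to $\mathcal A$ is representable.
\end{lemma}

\begin{proof}
It suffices to treat (1) analytic sets, (2) coanalytic sets, (3) countable
unions, and (4) countable intersections.

For an analytic set $X$, there is a continuous assignment of non-empty
prefix-closed sets $U\subseteq\Nat^*$ to points $x$ such that $x\in X$ if and
only if $U$ has an infinite branch \cite{Kec95}. Let $\hat U$ be the set of
all nodes which are entrywise greater than or equal to some member of $U$ of
the same length. This set is prefix-closed and depends continuously on $U$.
By K\"onig's lemma, it has an infinite branch if and only if $U$ has one.

(1) Put $D=\hat U$. If $w$ is an infinite branch of $U$, then the nodes $t$
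with $t_i\geq w_i$ at all their positions form a $D$-tree. Conversely, any
branch of a $D$-tree yields an infinite branch of $\hat U$.

(2) For the complement of $X$, define $D$ by recursion. The empty node is in
$D$. If $t=ru$, where $r$ is the longest prefix of $t$ in $D$, then $tm\in D$
if and only if $um\notin\hat U$. If $U$ has no infinite branch, then $\Nat^*$
is a $D$-tree. Now let $w$ be an infinite branch of $U$, and suppose that $S$
is a $D$-tree. Start at a node in $S\cap D$, and extend it within $S$ so that
the $i$-th new entry is at least $w_i$. This branch never returns to $D$,
which contradicts (Tii).

For the remaining steps, let $X_i$ be represented by $x\mapsto D_i$, and
partition $\Nat$ into infinite sets $J_0,J_1,\dots$.

(3) Let $D$ consist of all nodes $mu$ such that $m\in J_i$ and $u\in D_i$ for
some $i$. A $D_i$-tree with empty root, placed below every $m\in J_i$, gives
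a $D$-tree with empty root. Conversely, the part of a $D$-tree below a
non-empty node gives a $D_i$-tree for some $i$. So $\bigcup_iX_i$ is
representable.

(4) For a finite or infinite sequence $t$, let $t^{(i)}$ be its subsequence
at the positions in $J_i$. For a node $t$, let $\kappa(t)$ be the largest
$n\leq|t|$ such that, for each $i<n$, at least $n$ prefixes of $t^{(i)}$ are
in $D_i$. Let $D$ consist of all $tm$ with $\kappa(tm)>\kappa(t)$. This
depends continuously on the $D_i$. An infinite sequence $w$ passes through
$D$ infinitely often if and only if each $w^{(i)}$ passes through $D_i$
infinitely often.

If each $S_i$ is a $D_i$-tree with empty root, then the nodes $t$ with
$t^{(i)}\in S_i$ for all $i$ form a $D$-tree. Conversely, let $S$ be a
$D$-tree and fix $i$. Prune $S$ by keeping only the least child whenever the
next position is outside $J_i$. The nodes $t^{(i)}$, for $t$ in the pruned
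tree, form a $D_i$-tree. So $\bigcap_iX_i$ is representable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $\mathcal T$ be the set of all $D$ for which there is a $D$-tree. The map
$D\mapsto G_D^+$ is continuous. So by Theorem \ref{theo:equiv} it suffices to
show that $\mathcal T\notin\mathcal A$.

The continuous maps from $2^\Nat$ to $2^{\Nat^*}$ form a Polish space, so
there is a Borel surjection $x\mapsto F_x$ from $2^\Nat$ onto it. If
$\mathcal T\in\mathcal A$, then $X=\{x\mid F_x(x)\notin\mathcal T\}$ belongs
to $\mathcal A$. By Lemma \ref{lem:repr} we have $X=F_y^{-1}(\mathcal T)$ for
some $y$. Then $y\in X$ if and only if $y\notin X$.
\end{proof}

We now spell out which characterizations this excludes.

\begin{defn}\label{def:strat}
Let $X$ be a countable set, for example the set of atoms or of finite
sequences of atoms. A \emph{condition of stratification type} assigns to each
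graph $G$ two binary relations $\succeq_G$ and $\succ_G$ on $X$, which are
Borel functions of $G$. It is satisfied by $G$ if there is a level mapping
$l$ on $X$ such that $x\succeq_Gx'$ implies $l(x)\geq l(x')$, and
$x\succ_Gx'$ implies $l(x)>l(x')$.
\end{defn}

Local stratification \cite{Prz88}, tightness, and order-consistency are of
this type. By a \emph{pattern condition} we mean the requirement that $G$
does not contain a given countable graph as a subgraph, an induced subgraph,
a subdivision, a minor, or a finitary minor. Any other notion of containment
may be used, provided that it is witnessed by a countable object subject to a
Borel condition.

\begin{kor}\label{kor:nochar}
None of the four classes in Theorem \ref{theo:main} can be obtained from
conditions of stratification type and pattern conditions by negations,
countable conjunctions, and countable disjunctions.
\end{kor}

\begin{proof}
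Pattern conditions are coanalytic. For a condition of stratification type,
write $x\sqsupset x'$ if there is a finite chain of steps in
${\succeq_G}\cup{\succ_G}$ from $x$ to $x'$, at least one of which is in
$\succ_G$. If a suitable level mapping exists, then $\sqsupset$ has no
infinite descending chain. If there is no such chain, then the rank function
of $\sqsupset$ is a suitable level mapping. So these conditions are
coanalytic as well, and all combinations belong to $\mathcal A$.
\end{proof}

Definition \ref{def:strat} does not cover level mapping conditions which
leave a choice as to which inequalities must hold. Our graphs cannot be used
to exclude those, as the following observation shows.

\begin{prop}\label{prop:except}
There is no $D$-tree if and only if there is a level mapping $l$ on $\Nat^*$
such that, for each node $t$ and all but finitely many $m$, we have
$l(t)\geq l(tm)$, with strict inequality if $t\in D$.
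\end{prop}

\begin{proof}
Given both $l$ and a $D$-tree, we could follow a branch which avoids the
exceptional children. Along it, $l$ would never increase and would decrease
infinitely often.

Conversely, assume that there is no $D$-tree. We assign levels in increasing
order. Let $X$ be the set of nodes treated so far, and let its complement $Z$
be non-empty. If a node in $Z$ has almost all children in $X$, it gets the
next level. Otherwise we look for a non-empty set $Y\subseteq Z\setminus D$
whose members have almost all children in $X\cup Y$, and give the next level
to all of $Y$.

Suppose that neither step is possible. Then each node in $Z$ has infinitely
many children in $Z$. Mark the nodes in $Z\cap D$, and continue transfinitely
by marking each node in $Z$ which has infinitely many marked children. The
unmarked nodes of $Z$ would form a set $Y$ as above, so all of $Z$ gets
marked. Start anywhere in $Z$. At nodes in $D$, pass to all children in $Z$,
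and at other nodes, pass to the children which were marked earlier. This
gives a $D$-tree, a contradiction.
\end{proof}

\section{Related Work}\label{sec:related}

Hitzler and Wendt \cite{HW05} use level mappings to describe the intended
model of a given program, and their method was carried to further semantics
in \cite{Hit05,HS05}. We have taken up their question about properties of a
semantics, which belongs to the classification theory of Dix \cite{Dix95}.
The distinction between finite and arbitrary sets of lemmas is familiar from
the general theory of nonmonotonic inference \cite{Mak94}. For stable models
over infinite graphs it has a large effect. With arbitrary sets we obtain a
condition of stratification type, while with single lemmas no countable
combination of such conditions suffices.

The closest earlier results in logic programming are the sufficient
conditions of Sato \cite{Sat90}, Fages \cite{Fag94}, and Turner \cite{Tur01}.
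Lemma \ref{lem:signed} and part (1) of the proof of Theorem \ref{theo:strong}
adapt arguments from \cite{LT94,Dix95,Tur01}. The idea of requiring a
property of all programs over a graph, so that necessary conditions become
possible, appears in the work of Papadimitriou and Yannakakis \cite{PY97} on
structural totality, where the graph is finite. The complexity of deciding
whether one given infinite program has a stable model, or one given digraph
has a kernel, was studied in \cite{MNR94,BGW12}. Those properties are
analytic, whereas Theorem \ref{theo:main} concerns all programs over a graph
at once.

Rabern, Rabern, and Macauley \cite{RRM13} introduced dangerous graphs,
settled the case in which every vertex has finitely many successors, and
raised the general characterization problem. Beringer and Schindler
\cite{BS17} work in arithmetic with a truth predicate. They conjectured that
a reference graph is dangerous exactly when it contains a cycle or has the
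Yablo graph as a finitary minor. By the propositional form of their
conjecture we mean this statement for danger in the sense of Section
\ref{sec:prelim}. Corollary \ref{kor:nochar} shows that it fails
independently of the details in the definition of a minor.

Richardson \cite{Ric53} proved that a digraph without odd cycles has a kernel
if all out-degrees are finite or if it has no ray. Walicki \cite{Wal19}
extended this to digraphs without odd cycles which have finitely many ends,
and in which each ray contains only finitely many vertices dominating it. He
conjectured that the restriction on ends can be dropped. Corollary
\ref{kor:paradox} shows that it cannot. We are not aware of an earlier
counterexample to either conjecture.

\section{Conclusions and Further Work}\label{sec:conc}

For the stable model semantics on countable graphs with one sign per edge,
the connection between level mappings and nonmonotonic inference which
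Hitzler and Wendt anticipated is exact in one case: order-consistency is the
same as strong cumulativity. Consistency, and cumulativity for single lemmas,
behave differently. They can fail through a paradox in which finite ranges
are computed by recursive copies of the paradox itself. Whether this
mechanism is available in a graph cannot be expressed by countably many
forbidden patterns and conditions of stratification type.

Two questions remain open. First, Proposition \ref{prop:except} leaves room
for a characterization of all consistent graphs by level mappings with
choices. The class is $\Pi^1_2$ by its definition, while the existence of a
countable well-order subject to a Borel condition is $\Sigma^1_2$. So a proof
of $\Pi^1_2$-completeness would exclude such characterizations too. Second,
our paradox still uses dominated rays, although each has only one dominating
vertex. We do not know whether an acyclic graph in which no vertex dominates
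any ray can be dangerous.

\end{document}
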